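# LOCAL MINIMIZERS OVER FIXED POINT SETS IN HILBERT SPACES: A SHARP NOISE THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a nonexpansive mapping of a separable real Hilbert space with fixed point set $F\neq\emptyset$. Suppose that, for some $q\ge1$, an inequality $d(Sx,F)\le d(x,F)-c\,d(x,F)^q$ with $c>0$ holds on each bounded set. We study the possibly nonconvex problem
$$\min_{x\in F}\ \frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x),$$
where $A$ is positive and the Lipschitz constant of $h'$ lies below the essential spectrum of $I+\mu A$. We run Jung's explicit algorithm with steps of order $n^{-a}$, $0<a<1$, and add finite-dimensional Gaussian noise with variance of order $n^{-a-b}$. If $0<b\le a/q$, then for almost every $u$, bounded runs almost surely converge strongly to strict local minimizers. The bound $a/q$ is exact: with less noise, or with none, a saddle point in $\mathbb R^3$ can attract the iterates for almost every $u$ in an open set. The convergence theorem extends to nonsmooth objectives. In particular, with these steps and nondegenerate noise, bounded runs of the projected stochastic subgradient method converge almost surely to strict local minimizers for almost every linear perturbation of any weakly convex function on $\mathbb R^d$, over any closed convex set. No semialgebraic structure is assumed.

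2020 *Mathematics Subject Classification.* Primary 47J25; Secondary 47H09, 62L20, 90C26.

*Key words and phrases.* Nonexpansive mapping, strictly pseudocontractive mapping, hybrid steepest descent, weakly convex function, local minimizer, saddle point, stochastic approximation.

## 1. Introduction

Let $H$ be a separable real Hilbert space, and let $S:H\to H$ be nonexpansive with nonempty fixed point set $F=F(S)$. A basic example is $S=\lambda I+(1-\lambda)T$, where $k\le\lambda<1$ and $T$ is *$k$-strictly pseudocontractive*, that is,
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2 .$$
If $T$ is defined only on a closed subspace, one composes with the projection onto that subspace and takes the subspace as the ambient space. In both cases $F(S)=F(T)$ when $F(T)\neq\emptyset$ (see [19]).

Let $A$ be a bounded positive self-adjoint operator, let $\mu\ge0$ and $u\in H$, and let $h$ have an $L$-Lipschitz gradient $h'=\gamma f$. Following Yamada [18] and Marino and Xu [14], Jung [11] considered the problem
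$$\min_{x\in F}\ \frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x)\tag{1.1}$$
and the case $\xi_n=0$ of the algorithm
$$x_{n+1}=\alpha_n(u+\gamma f(x_n))+(I-\alpha_n(I+\mu A))Sx_n+\sqrt{\alpha_n\tau_n}\,\xi_n .\tag{1.2}$$
Under a smallness condition on $L$ and suitable control conditions, he proved strong convergence to a solution of the variational inequality associated with (1.1). The smallness condition makes the objective strongly convex, so this solution is the minimizer. For larger $L$, the variational inequality is also solved by saddle points. Nonconvex objectives over solution sets have been studied recently, see, for example, [4, 15, 17], but the guarantees known to us concern stationarity. We ask whether (1.2) still finds a *minimizer*, at least a local one.

For sufficiently smooth unconstrained problems, strict saddle points are avoided by random initialization [12] or by noise [3, 16]. For nonsmooth and constrained problems, the closest results are due to Bianchi, Hachem and Schechtman [2] and Davis, Drusvyatskiy and Jiang [6]. They prove that stochastic subgradient methods avoid saddle points lying on a suitable smooth active manifold. For generic linear perturbations of semialgebraic, or more generally definable, problems, this yields convergence to local minimizers under weak convexity or Clarke regularity. Some such regularity is needed [13]. These results do not apply to (1.1). There $F$ can be any closed convex set, $h$ need not be twice differentiable, and the iterates are feasible only in the limit.

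In this paper, we determine how much noise is needed. Call $S$ *regular of order* $q\ge1$ if on each bounded set there is $c>0$ with
$$d(Sx,F)\le d(x,F)-c\,d(x,F)^q .$$
Take
$$\alpha_n=(n+2)^{-a},\qquad \tau_n=(n+2)^{-b},\qquad 0<a<1,\quad b>0.\tag{1.3}$$
Suppose that $L$ lies below the essential spectrum of $I+\mu A$, which is no restriction in finite dimensions. Let the $\xi_n$ be independent standard Gaussian vectors in a suitable finite-dimensional subspace. We prove the following.

- If $S$ is regular of order $q$ and $b\le a/q$, then for almost every $u$ (in the sense of Section 2), bounded runs of (1.2) almost surely converge strongly to strict local minimizers (Corollary 3.5).
- For every $q\ge1$, there is a mapping of $\mathbb R^3$, regular of order $q$, for which this conclusion fails whenever $b>a/q$. Without noise, a saddle point attracts an open set of initial points. Both failures occur for almost every $u$ in an open set (Theorem 3.8).

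The first statement comes from Theorem 3.4, which allows nonsmooth weakly convex objectives, general moduli of regularity and martingale noise. For weakly convex functions and steps $n^{-a}$ with $a<1$, it removes definability from the generic convergence results of [2, 6] (Corollary 3.7).

We use the Moreau envelope as a Lyapunov function, as Davis and Drusvyatskiy [5] do. Our genericity lemma is close to that of Drusvyatskiy and Lewis [7], and the noise estimates in Theorem 3.2 are standard in stochastic approximation [1]. The escape from saddle points uses no invariant or active manifold. It rests on an exponential barrier of the kind used in Hopf's maximum principle, centered at a point of $F$, so that applying $S$ can only increase the barrier. The counterexample moves small potential wells so that the iterates are carried uphill. It was suggested by the phenomenon of negative mobility in physics [9].

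## 2. Preliminaries and lemmas

Let $F\subset H$ be nonempty, closed and convex, with metric projection $P_F$ and normal cone $N_F$. Put $d(x)=\|x-P_Fx\|$. The letters $c,C,M$ denote positive constants whose values may change.

Fix a finite-dimensional subspace $V$ with orthogonal projection $P$, fix $\beta,\eta>0$, and put
$$Q(x)=\frac\eta2\|x\|^2-\frac\beta2\|Px\|^2 .$$
We consider objectives $g=g_0-\langle u,\cdot\rangle$ under the assumption

**(G)** $g_0:H\to\mathbb R$ is Lipschitz on bounded sets, and $g_0-Q$ is convex.

A statement holds *for almost every $u$* if, for each $u_0\in H$, it holds for $u=u_0+v$ for Lebesgue almost every $v\in V$. When $V=H$, this is the usual meaning.

With $\partial g=\partial(g-Q)+\nabla Q$, we have
$$g(p)\ge g(x)+\langle v,p-x\rangle+Q(p-x),\qquad v\in\partial g(x).\tag{2.1}$$
Let $\Sigma=\{z\in F:0\in\partial g(z)+N_F(z)\}$ be the set of *stationary points*. Define
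$$J(w)=\operatorname*{argmin}_{p\in F}\Big\{g_0(p)+\frac\beta2\|Pp\|^2-\langle w,p\rangle\Big\},\qquad 
\widehat x=\operatorname*{argmin}_{p\in F}\{g(p)+\beta\|x-p\|^2\}.$$
By strong convexity, $J$ is $1/\eta$-Lipschitz and $x\mapsto\widehat x$ is $2$-Lipschitz. Put
$$r(x)=\|x-\widehat x\|,\qquad D_p(x)=\|x-p\|^2+d(x)^2,\qquad \mathcal E(x)=\min_{p\in F}\{g(p)+\beta D_p(x)\}.$$
The last minimum is attained at $\widehat x$, so $\mathcal E$ is continuous and bounded on bounded sets. The optimality conditions give
$$\widehat x=J\big(u+\beta P\widehat x+2\beta(x-\widehat x)\big),\qquad z\in\Sigma\iff z=J(u+\beta Pz)\iff r(z)=0.\tag{2.2}$$

**Lemma 2.1.** (i) *If $z\in\Sigma$, then $r(x)\le3\|x-z\|$ and $|\mathcal E(x)-g(z)|\le2\beta\|x-z\|^2$ for all $x$.*

(ii) *Every bounded sequence $\{w_j\}$ with $r(w_j)\to0$ has a subsequence converging strongly to a point of $\Sigma$.*

*Proof.* (i) The first estimate follows from $\widehat z=z$. The upper bound for $\mathcal E$ follows by taking $p=z$. For $p\in F$, (2.1) gives
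$$g(p)-g(z)\ge-\frac\beta2\|p-z\|^2\ge-\beta\|x-p\|^2-\beta\|x-z\|^2,$$
which yields the lower bound.

(ii) Pass to a subsequence along which $P\widehat w_j$ converges, and use (2.2). $\square$

We call $z\in\Sigma$ *nondegenerate* if there is $\kappa>0$ such that
$$\|x-z\|\le\kappa\,r(x)\quad\text{for all }x\text{ near }z.\tag{2.3}$$
Such a point is isolated in $\Sigma$.

**Lemma 2.2.** *For almost every $u$, all stationary points are nondegenerate.*

*Proof.* Fix $u_0$, and define a Lipschitz mapping $\Theta:V\to V$ by $\Theta(w)=w-\beta PJ(u_0+w)$. By Rademacher's theorem and the area formula [10], the set where $\Theta$ is not differentiable or has a singular derivative has a null image. Choose $v$ outside this image, and let $u=u_0+v$.

Let $z\in\Sigma$ and $w=v+\beta Pz$. Then $z=J(u_0+w)$ and $\Theta(w)=v$. Hence $\|w'-w\|\le C\|\Theta(w')-v\|$ for $w'$ near $w$. For $x$ near $z$, take $w'=v+\beta P\widehat x$. By (2.2),
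$$\|\widehat x-J(u_0+w')\|\le\frac{2\beta}\eta r(x),\qquad \Theta(w')-v=\beta P\big(\widehat x-J(u_0+w')\big).$$
Thus $\|w'-w\|\le Cr(x)$, and
$$\|x-z\|\le r(x)+\frac{2\beta}{\eta}r(x)+\frac1\eta\|w'-w\|\le Cr(x).\qquad\square$$

**Lemma 2.3.** *Let $z\in\Sigma$ satisfy* (2.3).

(i) *If $z$ is a local minimizer of $g$ on $F$, then $g(x)\ge g(z)+\beta\kappa^{-2}\|x-z\|^2$ for $x\in F$ near $z$.*

(ii) *Otherwise, for every sufficiently small $\rho>0$ there is $w\in F$ with $\|w-z\|\le4\rho$ and $g(w)\le g(z)-\beta\kappa^{-2}\rho^2$.*

*Proof.* For $x\in F$ we have $g(\widehat x)\le g(x)-\beta r(x)^2$. This proves (i), since $\widehat x$ is near $z$ when $x$ is.

For (ii), choose $w_0\in F$ with $\|w_0-z\|<\rho$ and $g(w_0)<g(z)$, and put $w_{j+1}=\widehat w_j$. If $\|w_j-z\|<\rho$ for all $j$, then $\sum r(w_j)^2<\infty$. By (2.3), $w_j\to z$, which contradicts $g(w_j)\le g(w_0)<g(z)$. So there is a first $j$ with $\|w_j-z\|\ge\rho$. It satisfies $\|w_j-z\|\le2\rho$, and $w=w_{j+1}$ has the required properties. $\square$

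Let $\{\mathcal F_n\}$ be a filtration, and write $\mathbb E_n=\mathbb E(\,\cdot\mid\mathcal F_n)$. We use two conditions on $H$-valued, $\mathcal F_{n+1}$-measurable random vectors $\xi_n$:

**(N1)** $\mathbb E_n\xi_n=0$, and for each $j$ there is a constant $C_j$ with $\mathbb E_n\|\xi_n\|^j\le C_j$ for all $n$;

**(N2)** there is $c>0$ with $\mathbb E_n\langle\xi_n,w\rangle^2\ge c\|Pw\|^2$ for all $n$ and all $w\in H$.

Independent standard Gaussian vectors in $V$ satisfy both conditions. So do independent uniform vectors in the unit ball of $V$.

**Lemma 2.4** ([8]). *If $\Delta_n$ are real square-integrable martingale differences and $s,t>0$, then*
$$\mathbb P\Big(\sum_{i<n}\Delta_i\ge s\sum_{i<n}\mathbb E_i\Delta_i^2+t\ \text{ for some }n\Big)\le\frac1{1+st}.$$

**Lemma 2.5.** *Assume* (N1), *and fix $c\in(0,1)$ and an integer $j\ge2$. There is $C$ with the following property. Let $\alpha\in(0,1)$, $\zeta>0$ and $0\le s\le\sqrt\alpha\,\zeta$. If $w\in H$ and $Z\ge0$ are $\mathcal F_n$-measurable and $\|w\|\le(1-c\alpha)Z+\alpha\zeta$, then*
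$$\mathbb E_n\|w+s\xi_n\|^{2j}\le Z^{2j}+C\alpha\zeta^{2j}.$$

*Proof.* Taylor's formula and Young's inequality give
$$\mathbb E_n\|w+s\xi_n\|^{2j}\le\|w\|^{2j}+C\big(s^2\|w\|^{2j-2}+s^{2j}\big)\le(1+c\alpha)\|w\|^{2j}+C\alpha\zeta^{2j}.$$
By convexity, $\|w\|^{2j}\le(1-c\alpha)Z^{2j}+c\alpha(\zeta/c)^{2j}$. $\square$

The last lemma is needed only for the counterexample. It provides wells which repeatedly split into four smaller wells. After each split, opposite wells exchange places. Here $\nabla$ is the gradient in $y\in\mathbb R^2$.

**Lemma 2.6.** *There are a continuous function $W:\mathbb R^2\times[0,1]\to\mathbb R$ and a null set $\mathcal N\subset\mathbb R^2$ with the following properties.*

(i) *For $\nu>0$, the first derivatives of $W(y,\nu)$ are locally Lipschitz, and*
$$|W|\le C\nu,\qquad|\nabla W|\le C\nu^{1/2},\qquad|\partial_\nu W|\le C.$$
*Moreover, almost everywhere,*
$$|\nabla^2W|\le C,\qquad|\partial_\nu\nabla W|\le C\nu^{-1/2},\qquad|\partial_\nu^2W|\le C\nu^{-1}.$$

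(ii) *For $z\notin\mathcal N$ and $0<\vartheta<1/50$, there is a curve $Y(\nu)$, defined for small $\nu>0$, such that $Y(\nu)\to z$ as $\nu\to0$, $|Y'(\nu)|\le C\nu^{-1/2}$, and*
$$\nabla W(y,\nu)=\vartheta\,(Y(\nu)-z)+y-Y(\nu)\qquad\text{if }|y-Y(\nu)|\le\nu^{1/2}|\log\nu|^{-3}.$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $\Pi=[-1,1]^2$, and let $e$ range over its four corners. Choose a smooth function $\varphi$ with compact support in the interior of $\Pi$ and equal to $1$ on $\frac9{10}\Pi$. Put
$$U_s(y)=\tfrac12\varphi(y)\operatorname{dist}(y,s\Pi)^2\qquad(0\le s\le\tfrac12),$$
$$R_m(y)=\tfrac12\sum_e\varphi(8(y-me))\,|y-me|^2\qquad(m\in\mathbb C,\ |m|=\tfrac12),$$
$$U^*(y)=\tfrac14\sum_eU_0(2y-e).$$
Define $\Xi(\cdot,t)$ and $m(t)$, $0\le t\le1$, in four consecutive stages.

1. $\Xi=U_s$ and $m=-s$, where $s$ goes from $0$ to $\frac12$.
2. $\Xi$ goes from $U_{1/2}$ to $R_{-1/2}$ through convex combinations, and $m=-\frac12$.
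3. $\Xi=R_m$, where $m$ goes from $-\frac12$ to $\frac12$ along a semicircle.
4. $\Xi$ goes from $R_{1/2}$ to $U^*$ through convex combinations, and $m=\frac12$.

Parametrize each stage smoothly, and so that it is constant near its endpoints. Since
$$\operatorname{dist}(y,s\Pi)^2=\sum_{j=1}^2\big[((y_j-s)^+)^2+((-y_j-s)^+)^2\big],$$
the function $\Xi$ is of class $C^{1,1}$ in $(y,t)$. It vanishes near $\partial\Pi$.

Write $\nu=4^{-t}$ with $i\le t\le i+1$, where $i\ge0$ is an integer. On each dyadic square of side $2^{1-i}$, with center $o$, put
$$W(y,\nu)=4^{-i}\,\Xi\big(2^i(y-o),\,t-i\big),$$
and put $W(y,0)=0$. By the choice of $U^*$, the definitions agree at integer values of $t$. Assertion (i) follows by scaling.

By the Borel–Cantelli lemma, every $z$ outside a null set $\mathcal N$ satisfies $\operatorname{dist}(2^iz_j,\mathbb Z)\ge i^{-2}$ for $j=1,2$ and all large $i$. For such $z$ and $i$, let $o$ be the center of the square containing $z$, and put $\zeta=2^i(z-o)$. Then $|\zeta_j|\ge i^{-2}$. Let $e$ be the corner in the quadrant of $\zeta$, and put $\ell=\vartheta/(1-\vartheta)<1/49$.

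Consider the disc of radius $\ell i^{-2}$ about $me+\ell(me-\zeta)$, where $m=m(t-i)$. It lies within distance $1/10$ of $me$. In the first two stages, $me=-se$ and the center of the disc is $-se-\ell(se+\zeta)$. So $me$ is the nearest point of $s\Pi$ to every point of the disc. It follows that, in all four stages, $\Xi(\cdot,t-i)=\frac12|\cdot-me|^2$ on the disc.

Put $O(\nu)=o+2^{-i}m(t-i)e$ and $Y=O+\ell(O-z)$. The curve $O$ is continuous, because at $t=i+1$ it reaches the center of the next square containing $z$. Also $O(\nu)\to z$ and $|O'|\le C\nu^{-1/2}$. We have shown that $\nabla W(y,\nu)=y-O(\nu)$ when $|y-Y(\nu)|\le\ell2^{-i}i^{-2}$. Since $Y-O=\vartheta(Y-z)$, assertion (ii) follows. $\square$

## 3. Main results

For Proposition 3.1 and Theorems 3.2–3.4, our standing assumptions are as follows:

- $H$ is a separable real Hilbert space, and $g=g_0-\langle u,\cdot\rangle$ satisfies (G);
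- $S:H\to H$ is nonexpansive, and $F=F(S)\ne\emptyset$;
- $\omega:[0,\infty)\to[0,\infty)$ is convex and vanishes exactly at $0$, and on each bounded set there is $c>0$ with
$$d(Sx)\le d(x)-c\,\omega(d(x));\tag{R}$$
- $\{\xi_n\}$ satisfies (N1) and (N2);
- $\alpha_n\in(0,1)$ and $\tau_n>0$ are deterministic, $\sigma_n=\sqrt{\alpha_n\tau_n}$, and $t_n=1+\sum_{i<n}\alpha_i$.

We also assume the control conditions

(C1) $t_n\to\infty$;

(C2) $\{\tau_n\}$ is nonincreasing, and $c\,t_n^{-b_0}\le\tau_n\le C\,t_n^{-b_0}$ for some $b_0>0$;

(C3) $\alpha_n=O(\omega(\tau_n))$.

Since $\omega$ is convex, these conditions imply $\alpha_n=O(\tau_n)$ and $\alpha_n\to0$.

Starting from a given $x_0\in H$, we consider
$$x_{n+1}=Sx_n-\alpha_nv_n+\sigma_n\xi_n,\qquad\operatorname{dist}\big(v_n,\partial g(Sx_n)\big)\le L\|x_n-Sx_n\|,\tag{3.1}$$
where $v_n$ is $\mathcal F_n$-measurable and $L\ge0$ is a constant. Write $\mathcal E_n=\mathcal E(x_n)$, $r_n=r(x_n)$, and
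$$\bar x_n=Sx_n-\alpha_nv_n,\qquad b_n(p)=(\bar x_n-p)+(\bar x_n-P_F\bar x_n).$$

**Proposition 3.1.** *Given $R,K>0$, there is $C$ such that the following hold whenever $\|x_n\|\le R$, $p\in F$ and $\|p\|\le R$.*

(i) $\|b_n(p)-(x_n-p)\|\le3d(x_n)+C\alpha_n$.

(ii) *We have*
$$\begin{aligned}D_p(x_{n+1})\le{}&D_p(x_n)-2\alpha_n\big[g(P_Fx_n)-g(p)+Q(x_n-p)+Kd(x_n)\big]\\&+\sigma_n^2\big(C+2\|\xi_n\|^2\big)+2\sigma_n\langle b_n(p),\xi_n\rangle .\end{aligned}$$

(iii) *We have $\mathcal E_{n+1}\le\mathcal E_n-\beta^2\alpha_nr_n^2+C\alpha_n\tau_n+\Delta_n$, where*
$$\mathbb E_n\Delta_n=0,\qquad\mathbb E_n\Delta_n^2\le C\alpha_n\tau_n(r_n^2+\tau_n),\qquad\mathbb E_n|\Delta_n|^j\le C_j\sigma_n^j\ \text{ for every }j.$$

*Proof.* We have $\|Sx_n-P_Fx_n\|\le d(x_n)$, $\|Sx_n-x_n\|\le2d(x_n)$ and $\|v_n\|\le M$. These bounds give (i). Together with (2.1) at $Sx_n$, and the fact that $g$ and $Q$ are Lipschitz on bounded sets, they also give
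$$\|\bar x_n-p\|^2\le\|x_n-p\|^2-2\alpha_n\big[g(P_Fx_n)-g(p)+Q(x_n-p)\big]+M\alpha_n(d(x_n)+\alpha_n),$$
$$d(\bar x_n)^2\le d(Sx_n)^2+M\alpha_n(d(x_n)+\alpha_n).$$

Let $M'>0$. By (R), (C3) and the convexity of $\omega$, there is $C'$ such that $d(x_n)\ge C'\tau_n$ implies $d(Sx_n)\le d(x_n)-M'\alpha_n$. If instead $d(x_n)<C'\tau_n$, we use $d(Sx_n)\le d(x_n)$. In both cases,
$$d(Sx_n)^2\le d(x_n)^2-M'\alpha_nd(x_n)+M'C'\alpha_n\tau_n .$$
Since $d(x_{n+1})\le\|x_{n+1}-P_F\bar x_n\|$, we also have
$$D_p(x_{n+1})\le D_p(\bar x_n)+2\sigma_n\langle b_n(p),\xi_n\rangle+2\sigma_n^2\|\xi_n\|^2 .$$
Taking $M'=2M+2K$ and using $\alpha_n^2=O(\sigma_n^2)$ proves (ii).

For (iii), enlarge $R$ and apply (ii) with $p=\widehat x_n$. The definition of $\widehat x_n$ gives
$$g(P_Fx_n)-g(\widehat x_n)\ge\beta r_n^2-\beta d(x_n)^2 .$$
So, for large $K$, the bracket in (ii) is at least $\frac\beta2r_n^2$. Since $\mathcal E_{n+1}\le g(\widehat x_n)+\beta D_{\widehat x_n}(x_{n+1})$, the inequality in (iii) holds with
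$$\Delta_n=2\beta\sigma_n\langle b_n(\widehat x_n),\xi_n\rangle+2\beta\sigma_n^2\big(\|\xi_n\|^2-\mathbb E_n\|\xi_n\|^2\big).$$
The moment bounds follow from (N1) and $\|b_n(\widehat x_n)\|\le4r_n+C\alpha_n$. $\square$

We first show that bounded runs have a limit.

**Theorem 3.2.** *Suppose that all points of $\Sigma$ are isolated. Then, almost surely, $\{x_n\}$ is unbounded or converges strongly to a point of $\Sigma$.*

*Proof.* Fix an integer $R$. By Lemma 2.1 (ii), the set $\Sigma_R=\{z\in\Sigma:\|z\|\le R\}$ is compact, and hence finite. Set $\Delta_n=0$ when $\|x_n\|>R$.

On the block $\{n:i\le t_n<i+1\}$, the sum of the $\sigma_n^2$ is $O(i^{-b_0})$. By the Burkholder and Minkowski inequalities, the largest absolute partial sum of the $\Delta_n$ in this block has $j$th moment $O(i^{-jb_0/2})$. For large $j$ this is summable, so these maxima tend to zero almost surely. The same applies to the centered noise terms in Proposition 3.1 (ii) with $p\in\Sigma_R$.

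Therefore, almost surely on $\{\sup_n\|x_n\|\le R\}$, there are numbers $\varepsilon_l\to0$ such that, for all $n\ge l$ and $z\in\Sigma_R$,
$$\mathcal E_n\le\mathcal E_l-\beta^2\sum_{i=l}^{n-1}\alpha_ir_i^2+\varepsilon_l(1+t_n-t_l),\tag{3.2}$$
$$D_z(x_n)\le D_z(x_l)+C(t_n-t_l)+\varepsilon_l(1+t_n-t_l).\tag{3.3}$$
Fix such a sample path.

Suppose that $\{\mathcal E_n\}$ does not converge. Choose $\liminf\mathcal E_n<c_1<c_2<\limsup\mathcal E_n$ with $[c_1,c_2]\cap g(\Sigma_R)=\emptyset$. By Lemma 2.1, there is $\delta>0$ such that $r_i\ge\delta$ whenever $\mathcal E_i\in[c_1,c_2]$. There are arbitrarily large $l<n$ with $\mathcal E_l<c_1$, $\mathcal E_n>c_2$, and all intermediate values in $[c_1,c_2]$. For large $l$, (3.2) gives
$$c_2-c_1\le(\varepsilon_l-\beta^2\delta^2)(t_n-t_{l+1})+2\varepsilon_l\le2\varepsilon_l,$$
a contradiction. Thus $\{\mathcal E_n\}$ converges.

Fix $s\in(0,1)$. By (3.2), the sum of $\alpha_ir_i^2$ over the indices with $t_n-s\le t_i<t_n$ tends to $0$, while the corresponding sum of the $\alpha_i$ tends to $s$. So we can choose $l(n)$ in this range with $r_{l(n)}\to0$. Lemma 2.1 (ii) and (3.3) yield
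$$\limsup_{n\to\infty}\operatorname{dist}(x_n,\Sigma_R)^2\le Cs .$$
Since $s$ is arbitrary, $\operatorname{dist}(x_n,\Sigma_R)\to0$. Finally, (3.3) with $n=l+1$ excludes jumps between distinct points of $\Sigma_R$ for large $l$. $\square$

The next theorem is the main step. It holds for every $u$.

**Theorem 3.3.** *If $z\in\Sigma$ is nondegenerate and is not a local minimizer of $g$ on $F$, then $\mathbb P(x_n\to z)=0$.*

*Proof.* We may assume $g(z)=0$. Let $U$ be a closed ball about $z$ on which (2.3) holds, and put $s_n=\|x_n-z\|^2$. When $x_n\in U$, we have
$$\kappa^{-2}s_n\le r_n^2\le9s_n,\qquad|\mathcal E_n|\le2\beta s_n .$$
Put $\Lambda_n=\frac12\beta^2\kappa^{-2}\alpha_ns_n$. By Proposition 3.1 (iii), there are $K_0\ge1$ and $K\ge2\beta K_0$ such that
$$\mathcal E_{n+1}\le\mathcal E_n-\Lambda_n+\Delta_n,\quad\mathbb E_n\Delta_n^2\le K\tau_n\Lambda_n\qquad\text{if }x_n\in U\text{ and }s_n\ge K_0\tau_n.\tag{3.4}$$

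Call an index $n$ *close* if $s_n\le K_0\tau_n$, and *deep* if $x_n\in U$ and $\mathcal E_n\le-2K\tau_n$. Let
$$\Gamma_m=\{x_n\in U\text{ for all }n\ge m,\text{ and }x_n\to z\}.$$
The argument has four steps.

**Step 1.** *If $m$ is deep, then $\mathbb P(\Gamma_m\mid\mathcal F_m)\le\frac12$.*

Let $N$ be the first $n\ge m$ with $x_n\notin U$ or $\mathcal E_n>-K\tau_m$. For $m\le n<N$ we have $s_n\ge K\tau_m/(2\beta)\ge K_0\tau_n$, so (3.4) applies. Thus, for $n\le N$,
$$\mathcal E_n\le-2K\tau_m+\sum_{i=m}^{n-1}\Big(\Delta_i-\frac{\mathbb E_i\Delta_i^2}{K\tau_m}\Big).$$
On $\Gamma_m$ we have $\mathcal E_n\to0$. Hence $N$ is finite, and the last sum exceeds $K\tau_m$ at $n=N$. By Lemma 2.4, this has conditional probability at most $\frac12$.

**Step 2.** *Almost surely, some $n\ge m$ is close, is deep, or satisfies $x_n\notin U$.*

Let $N$ be the first such index, and put $Z_n=\mathcal E_n+3K\tau_n$. For $m\le n<N$,
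$$K\tau_n<Z_n\le(2\beta+3K/K_0)s_n,\qquad Z_{n+1}\le Z_n-\Lambda_n+\Delta_n,\qquad\mathbb E_n\Delta_n^2\le Z_n\Lambda_n .$$
For a small constant $c>0$, the number $\delta_n=c\alpha_nZ_n$ is at most $\frac12\min\{Z_n,\Lambda_n\}$. Then $Z_n\Lambda_n\le4(Z_n-\delta_n)(\Lambda_n-\delta_n)$. Using $t^+=(t+|t|)/2$ and the Cauchy–Schwarz inequality, we obtain
$$\mathbb E_nZ_{n+1}^+\le\frac12\Big(Z_n-\Lambda_n+\sqrt{(Z_n-\Lambda_n)^2+Z_n\Lambda_n}\Big)\le Z_n-\delta_n=(1-c\alpha_n)Z_n .$$
Consequently,
$$K\tau_n\,\mathbb P(N>n)\le\mathbb E\big(Z_n1_{\{N>n\}}\big)\le Ce^{-c(t_n-t_m)}.$$
By (C1) and (C2), $\mathbb P(N>n)\to0$.

**Step 3.** *There is $p_0>0$ such that, if $m$ is sufficiently large and close, then some $n\ge m$ is deep with conditional probability at least $p_0$.*

Put $\tau=\tau_m$ and $\rho^2=K_1\tau$, where $K_1\ge4K\kappa^2/\beta$ is a constant to be fixed below. Take $w$ from Lemma 2.3 (ii), and let $p=J(u+\beta Pw)$. This point minimizes $g+\frac\beta2\|P(\cdot-w)\|^2$ on $F$. With $C_1=4+4\beta/\eta$, (2.2) and this minimizing property give
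$$\|p-z\|\le C_1\rho,\qquad\|p-w\|\le C_1\rho,\qquad g(p)\le-\beta\kappa^{-2}\rho^2,$$
$$g(x)-g(p)\ge-\frac\beta2\|P(x-p)\|^2-\beta C_1\rho\|P(x-p)\|,\qquad x\in F.\tag{3.5}$$
We take $m$ so large that $\rho\le1$ and $p\in U$. Since $\mathcal E_n\le g(p)+\beta D_p(x_n)$, for large $m$ an index $n\ge m$ is deep as soon as
$$D_p(x_n)\le\frac{\rho^2}{2\kappa^2}.\tag{3.6}$$

Suppose that $x_n\in U$ and (3.6) fails. Then $\|x_n-p\|^2\ge\rho^2/(4\kappa^2)$. Write $b_n=b_n(p)$. By (3.5), Young's inequality and Proposition 3.1 (i),
$$\begin{aligned}&g(P_Fx_n)-g(p)+Q(x_n-p)\\
&\quad\ge\frac{\eta\rho^2}{8\kappa^2}-\beta\|P(x_n-p)\|^2-\beta C_1\rho\|P(x_n-p)\|-Md(x_n)\\
&\quad\ge c_1\rho^2-C_2\|Pb_n\|^2-M'(d(x_n)+\alpha_n).\end{aligned}$$
Put $\ell_n=\|Pb_n\|^2/\tau$. Proposition 3.1 (ii), with $M'$ as the coefficient of $d(x_n)$, gives $D_p(x_{n+1})\le D_p(x_n)-\tau X_n$, where
$$X_n=\alpha_n\big(2c_1K_1-2C_2\ell_n-C_3-2\|\xi_n\|^2\big)-\frac{2\sigma_n}\tau\langle b_n,\xi_n\rangle .$$
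The constants $c_1,C_2,C_3$ do not depend on $K_1$ or $m$. We now fix $K_1$ so large that
$$\mathbb E_nX_n\ge\alpha_n(1-2C_2\ell_n).$$

Suppose also that $t_n\le2t_m$ and $D_p(x_n)\le K_2\tau$ for some constant $K_2$. Then $\tau_n\ge c\tau$ by (C2), and $\|b_n\|=O(\sqrt\tau)$. Conditions (N1) and (N2) give
$$\mathbb E_nX_n^2\ge c_2\alpha_n\ell_n-O(\alpha_n^{3/2}),\qquad\mathbb E_n|X_n|^3=O(\alpha_n^{3/2}).$$
Here $c_2>0$ is independent of $K_2$, although the $O$-terms are not. Take $\lambda=\max\{2,4C_2/c_2\}$. Since $e^t\ge1+t+t^2/2+t^3/6$ for all real $t$, we obtain, for large $m$,
$$\mathbb E_ne^{\lambda X_n}\ge1+\lambda\alpha_n-O(\alpha_n^{3/2})\ge1+\alpha_n.\tag{3.7}$$

Define the barrier
$$\phi_n=\exp\big(-\lambda D_p(x_n)/\tau\big).$$
Since $m$ is close, $D_p(x_m)/\tau$ is bounded by a constant. Hence $\phi_m\ge2p_0$ for some $p_0>0$ independent of $m$. Let $N$ be the first $n\ge m$ at which one of the following occurs:

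(a) (3.6) holds; (b) $\phi_n<p_0$; (c) $t_n-t_m\ge1/p_0$.

This stopping time is bounded. For large $m$, all the conditions used for (3.7) hold before $N$, with $K_2=\lambda^{-1}\log(1/p_0)$. Therefore
$$\phi_n-\sum_{i=m}^{n-1}\alpha_i\phi_i,$$
stopped at $N$, is a submartingale. Its value at $N$ is at most $1$ in case (a), at most $p_0$ in case (b), and at most $0$ in case (c). Its initial value is at least $2p_0$. So case (a) has conditional probability at least $p_0$.

**Step 4.** *Conclusion.*

Apply Steps 2, 3 and 1 at the successive stopping times. This gives
$$\mathbb P(\Gamma_m\mid\mathcal F_m)\le1-p_0/2\qquad\text{for all large }m.$$
Since $\Gamma_l\subset\Gamma_m$ for $l\le m$, Lévy's zero–one law yields $\mathbb P(\Gamma_l)=0$ for every $l$. The event $\{x_n\to z\}$ is the union of the $\Gamma_l$. $\square$

We can now state the general result.

**Theorem 3.4.** *For almost every $u$, the following holds for every initial point. Almost surely, the sequence* (3.1) *is unbounded or converges strongly to a point $z\in F$ for which there is $c>0$ with*
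$$g(x)\ge g(z)+c\|x-z\|^2\qquad\text{for all }x\in F\text{ near }z.$$
*The exceptional set of $u$ can be chosen independently of the steps, the noise, and the mapping $S$ that represents $F$.*

*Proof.* Take $u$ as in Lemma 2.2. Then $\Sigma$ is finite in each ball, and so it is countable. Apply Theorem 3.2, then Theorem 3.3 at each stationary point that is not a local minimizer, and finally Lemma 2.3 (i). $\square$

We return to problem (1.1). Put $B=I+\mu A$, and let $\lambda_e$ be the minimum of its essential spectrum, with $\lambda_e=\infty$ in finite dimensions.

**Corollary 3.5.** *Let $h'=\gamma f$ be $L$-Lipschitz, and let $L<\beta<\lambda_e$. Let $V$ be the finite-dimensional spectral subspace of $B$ for $(-\infty,\beta)$. Assume* (R), (N1), (N2) *and* (C1)–(C3). *Then, for almost every $u$, the sequence* (1.2) *is almost surely unbounded or strongly convergent to a strict local minimizer of* (1.1). *Moreover:*

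(i) *conditions* (R) *and* (C1)–(C3) *hold if $S$ is regular of order $q$ and the parameters are given by* (1.3) *with $b\le a/q$;*

(ii) *the sequence is almost surely bounded if $A\ge\overline\gamma I$ and*
$$\limsup_{\|x\|\to\infty}\frac{\|\gamma f(x)\|}{\|x\|}<1+\mu\overline\gamma .$$

*Proof.* Since $B+\beta P\ge\beta I$, the function $g_0(x)=\frac12\langle Bx,x\rangle-h(x)$ satisfies (G) with $\eta=\beta-L$. The objective in (1.1) differs from $g$ by a constant. Algorithm (1.2) is (3.1) with
$$v_n=\nabla g(Sx_n)+\gamma f(Sx_n)-\gamma f(x_n),$$
so Theorem 3.4 applies. For (i), take $\omega(t)=t^q$ and $b_0=b/(1-a)$.

For (ii), fix $p\in F$. There are $c\in(0,1)$ and $R>0$ such that, for all large $n$,
$$\|\bar x_n-p\|\le(1-c\alpha_n)\|x_n-p\|+c\alpha_nR .$$
Let $\mathcal B$ be the closed ball of radius $R$ about $p$, and put $Z_n=\operatorname{dist}(x_n,\mathcal B)$. Lemma 2.5, with $w=\bar x_n-P_{\mathcal B}\bar x_n$ and $\zeta=\sqrt{\tau_n}$, gives
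$$\mathbb E_nZ_{n+1}^{2j}\le Z_n^{2j}+C\alpha_n\tau_n^j .$$
The last terms are summable when $jb_0>1$. The supermartingale convergence theorem then shows that $\{Z_n\}$ is almost surely bounded. $\square$

**Remark 3.6.** Let $S$ be obtained from a $k$-strictly pseudocontractive mapping $T$ as in the introduction, with $k<\lambda<1$. Then
$$d(Sx)^2\le d(x)^2-(1-\lambda)(\lambda-k)\|x-Tx\|^2 .$$
Thus a Hölder error bound $d(x)\le C\|x-Tx\|^\theta$ on bounded sets, where $0<\theta\le1$, gives regularity of order $q=2/\theta-1$.

In finite dimensions, every such $S$ satisfies (R) for some $\omega$. Indeed, by compactness, the numbers
$$m_j(t)=\inf\{d(x)-d(Sx):\|x\|\le j,\ d(x)\ge t\}$$
are positive for $t>0$. Put $\omega(t)=\int_0^t\min\{1,m_{\lceil1/s\rceil}(s)\}\,ds$. This function is convex and satisfies $\omega(t)\le m_j(t)$ for $t\le1/j$, which gives (R). The recursive choice $\tau_n=1/t_n$, $\alpha_n=\min\{\frac12,\omega(\tau_n)\}$ satisfies (C1)–(C3). Hence, in finite dimensions, Corollary 3.5 applies to every strictly pseudocontractive mapping with a fixed point and to every $L$, with parameters depending on $S$.

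The case $S=P_F$ gives the following result.

**Corollary 3.7.** *Let $F\subset\mathbb R^d$ be nonempty, closed and convex. Let $g_0:\mathbb R^d\to\mathbb R$ be weakly convex, that is, $g_0+C\|\cdot\|^2$ is convex for some $C$. Let $\alpha_n=(n+2)^{-a}$ with $0<a<1$, and assume* (N1) *and* (N2) *with $V=\mathbb R^d$. Then, for almost every $u$ and every $w_0\in F$, any adapted sequence*
$$w_{n+1}=P_F\big(w_n-\alpha_n(v_n-\xi_n)\big),\qquad v_n\in\partial g_0(w_n)-u,$$
*with $v_n$ $\mathcal F_n$-measurable, is almost surely unbounded or convergent to a strict local minimizer of $g_0-\langle u,\cdot\rangle$ on $F$.*

*Proof.* Take $S=P_F$, $\omega(t)=t$ and $\tau_n=\alpha_n$. Put $x_0=w_0$ and $x_{n+1}=w_n-\alpha_n(v_n-\xi_n)$, so that $w_n=Sx_n$. By (N1), $\alpha_n\xi_n\to0$ almost surely. Hence $\{x_n\}$ is bounded when $\{w_n\}$ is, and Theorem 3.4 applies. $\square$

We now show that the bound $b\le a/q$ cannot be improved. Because Corollary 3.5 permits a null set of exceptions, one mapping must trap the iterates for a set of points $u$ of positive measure, although the saddle point moves with $u$.

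**Theorem 3.8.** *Let $q\ge1$, $H=\mathbb R^3$ and $\mu=0$. There are a firmly nonexpansive mapping $S$, regular of order $q$, a convex function $h$ with bounded $2$-Lipschitz gradient, and a nonempty open set $\mathcal U\subset\mathbb R^3$ with the following property. For almost every $u\in\mathcal U$, problem* (1.1) *has a stationary point $z_u$ which is not a local minimizer, and the following hold for* (1.2) *with parameters* (1.3).

(i) *If $b>a/q$ and the $\xi_n$ are independent standard Gaussian vectors in $\mathbb R^3$, then $\mathbb P(x_n\to z_u)>0$ for every $x_0$.*

(ii) *If $\xi_n=0$ for all $n$, then $x_n\to z_u$ for all $x_0$ in a nonempty open set.*

*Proof.* Write $x=(y,s)\in\mathbb R^2\times\mathbb R$ and $\varrho(x)=s+\frac12|y|^2$. Let $W$ be given by Lemma 2.6. We take $\epsilon>0$ small, depending only on $q$. In Steps 1–3, the constants $C$ do not depend on $\epsilon$.

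**Step 1.** *The mapping.* Define
$$\psi(x)=\max_{0\le\nu\le1}\nu^q\big(\varrho(x)-\nu+\epsilon W(y,\nu)\big).$$
For small $\epsilon$, each function under the maximum is convex in $x$, so $\psi$ is convex. The derivative with respect to $\nu$ of the expression being maximized is $q\nu^{q-1}(\varrho(x)-\pi(y,\nu))$, where
$$\pi(y,\nu)=(1+1/q)\nu-\epsilon\big(W+\nu\,\partial_\nu W/q\big).$$
By Lemma 2.6 (i), we have $\pi(y,0)=0$ and, almost everywhere,
$$\tfrac12\le\partial_\nu\pi\le3,\qquad|\nabla\pi|\le C\epsilon\sqrt\nu.\tag{3.8}$$
So the maximizer $\nu=\nu(x)$ is unique, and $\psi$ is continuously differentiable. Moreover,
$$\nabla\psi(x)=\nu^q\big(y+\epsilon\nabla W(y,\nu),\,1\big),\qquad\pi(y,\nu)=\varrho(x)^+\ \text{ if }\varrho(x)\le\tfrac12.\tag{3.9}$$

Let $S=(I+\nabla\psi)^{-1}$. This mapping is firmly nonexpansive. Since $|\epsilon W|\le\nu/2$, its fixed point set is $F=\operatorname{argmin}\psi=\{\varrho\le0\}$. On bounded sets,
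$$\psi(x)\ge c\,(\varrho(x)^+)^{q+1}\ge c\,d(x)^{q+1}.$$
The subgradient inequality at $Sx$ gives $d(Sx)^2+2\psi(Sx)\le d(x)^2$. Hence either $d(Sx)\le d(x)/2$ or $d(x)-d(Sx)\ge c\,d(x)^q$. Thus $S$ is regular of order $q$.

**Step 2.** *The objective and the moving equilibrium.* Let $\mathbb D$ be the closed disc of radius $2$ about $0$, and choose the convex function $h$ with
$$h'(y,s)=\big(2P_{\mathbb D}y,\ P_{[-2,2]}s\big).$$
On $\mathbb D\times[-2,2]$, the objective is $g(x)=-\frac12|y|^2-\langle u,x\rangle$, up to a constant. Let $\mathcal U$ consist of the points
$$u=\frac{(-\epsilon\vartheta z,\ 1)}{1+\epsilon\vartheta},\qquad0<\vartheta<\frac1{50},\quad|z|<\frac12 .$$
This parametrization is a diffeomorphism. So $\mathcal U$ is open, and $z\notin\mathcal N$ for almost every $u\in\mathcal U$. Fix such a point $u$. On $\mathbb D\times[-2,2]$,
$$-\nabla g(x)=\frac{\big(y+\epsilon\vartheta(y-z),\ 1\big)}{1+\epsilon\vartheta}.$$
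Hence $z_u=(z,-\frac12|z|^2)$ is stationary. It is not a local minimizer, because on $\partial F$ near $z_u$,
$$g(x)=g(z_u)-\frac{\epsilon\vartheta}{2(1+\epsilon\vartheta)}|y-z|^2 .$$

For large $n$, define $\nu_n$ by $\nu_n^q=\alpha_n/(1+\epsilon\vartheta)$. Put $Y_n=Y(\nu_n)$ and
$$p_n=\big(Y_n,\ \pi(Y_n,\nu_n)-\tfrac12|Y_n|^2\big),\qquad p_n^*=p_n+\nabla\psi(p_n).$$
Then $\nu(p_n)=\nu_n$ and $Sp_n^*=p_n$. By Lemma 2.6 (ii), (3.8) and (3.9),
$$\nabla\psi(p_n)=-\alpha_n\nabla g(p_n),\qquad p_n^*\to z_u,\qquad|p_{n+1}^*-p_n^*|\le C\sqrt{\nu_n}/n.\tag{3.10}$$

**Step 3.** *Stability.* We claim that, if $n$ is large and $x=(y,s)$ satisfies $|x-p_n|\le\sqrt{\nu_n}\,|\log\nu_n|^{-3}$, then
$$\langle\nabla\psi(x)-\nabla\psi(p_n),x-p_n\rangle\ge\alpha_n\Big(|y-Y_n|^2+\frac\epsilon8|x-p_n|^2\Big).\tag{3.11}$$

Write $\nu=\nu_n$ and $\nu'=\nu(x)$, and put
$$\chi=|\nu'-\nu|/\nu,\qquad\delta=y-Y_n,\qquad\Delta=\varrho(x)-\varrho(p_n),\qquad\varrho^-=\max\{-\varrho(x),0\}.$$
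For large $n$ we have $|\delta|\le\epsilon\sqrt\nu$, $|\varrho(x)|\le\frac13$ and $|y|,|Y_n|\le1$. By (3.9), the left side of (3.11) equals $((\nu')^q-\nu^q)I_1+\nu^qI_2$, where
$$I_1=\Delta+\tfrac12|\delta|^2+\epsilon\langle\nabla W(y,\nu'),\delta\rangle,$$
$$I_2=|\delta|^2+\epsilon\langle\nabla W(y,\nu')-\nabla W(Y_n,\nu),\delta\rangle .$$
Lemma 2.6 gives $\nabla W(y,\nu)-\nabla W(Y_n,\nu)=\delta$ and
$$|\nabla W(y,\nu')-\nabla W(y,\nu)|\le C|\sqrt{\nu'}-\sqrt\nu|\le C\chi\sqrt\nu .$$
Therefore
$$I_2\ge(1+\epsilon)|\delta|^2-C\epsilon\chi\sqrt\nu\,|\delta| .$$

Next, $\Delta=\pi(y,\nu')-\pi(Y_n,\nu)-\varrho^-$. Thus
$$I_1=\big[\pi(y,\nu')-\pi(y,\nu)-\varrho^-\big]+I_3,\qquad|I_3|\le C\epsilon(1+\chi)\sqrt\nu\,|\delta| .$$
If $\varrho^->0$, then $\nu'=0$ and $\chi=1$. So, by (3.8), the bracket has the sign of $\nu'-\nu$ and absolute value at least $\frac12\chi\nu+\varrho^-$. We always have $|(\nu')^q-\nu^q|\ge\nu^q\chi$. If $\chi\le1$, we also have $|(\nu')^q-\nu^q|\le C\nu^q\chi$. If $\chi>1$, then $|I_3|\le2C\epsilon^2\chi\nu\le\frac14\chi\nu$. In both cases,
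$$((\nu')^q-\nu^q)I_1\ge\nu^q\big(\tfrac14\chi^2\nu+\varrho^--C\epsilon\chi\sqrt\nu\,|\delta|\big).$$

By Young's inequality, the left side of (3.11) is at least
$$\nu^q\big((1+\epsilon-C\epsilon^2)|\delta|^2+\tfrac18\chi^2\nu+\varrho^-\big).$$
By (3.8), $|\Delta|\le3\chi\nu+\varrho^-+C\epsilon|\delta|$. For large $n$, this gives
$$\Delta^2\le\tfrac18\chi^2\nu+\varrho^-+C\epsilon^2|\delta|^2 .$$
Also $|x-p_n|^2\le3|\delta|^2+2\Delta^2$. For small $\epsilon$, the left side of (3.11) is therefore at least
$$\nu^q\big((1+\tfrac34\epsilon)|\delta|^2+\Delta^2\big)\ge\nu^q\big((1+\tfrac\epsilon4)|\delta|^2+\tfrac\epsilon6|x-p_n|^2\big).$$
Since $\nu^q=\alpha_n/(1+\epsilon\vartheta)$, this proves (3.11).

**Step 4.** *Trapping.* In case (ii), fix any $b>a/q$. Put
$$\varsigma=\tfrac12\min\Big\{\frac a2,\ 1-a,\ \frac{b-a/q}2\Big\},\qquad\rho_n=n^{-a/(2q)-\varsigma},$$
and
$$e_n=x_n-p_n^*,\qquad e_n'=Sx_n-p_n,\qquad e_n''=e_n-e_n'=\nabla\psi(Sx_n)-\nabla\psi(p_n).$$
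Let $\delta_n$ be the $\mathbb R^2$-component of $e_n'$, and let $\bar x_n=x_{n+1}-\sigma_n\xi_n$.

Suppose that $n$ is large and $|e_n|\le\rho_n$. Since $|e_n'|\le|e_n|$, (3.11) applies to $Sx_n$. Expanding $|e_n'+e_n''|^2$ gives
$$|e_n'+\alpha_n(\delta_n,0)|^2\le(1+\alpha_n^2)|e_n|^2-|e_n''|^2-\frac\epsilon4\alpha_n|e_n'|^2 .$$
By Young's inequality and $|e_n|^2\le2|e_n'|^2+2|e_n''|^2$, it follows that
$$\big(|e_n'+\alpha_n(\delta_n,0)|+2\alpha_n|e_n''|\big)^2\le\Big(1-\frac\epsilon8\alpha_n+C\alpha_n^2\Big)|e_n|^2 .$$
On the other hand, (3.10) gives
$$\bar x_n-p_n^*=e_n'+\alpha_n(\delta_n,0)+\alpha_n\big(h'(x_n)-h'(Sx_n)\big),\qquad|x_n-Sx_n|\le|e_n''|+C\alpha_n .$$
Consequently,
$$|\bar x_n-p_{n+1}^*|\le\Big(1-\frac\epsilon{20}\alpha_n\Big)|e_n|+C\alpha_n^2+C\sqrt{\nu_n}/n .$$

Put $Z_n=|e_n|/\rho_n$. Since $a<1$, we have $\rho_n/\rho_{n+1}=1+o(\alpha_n)$. By the choice of $\varsigma$, whenever $n$ is large and $Z_n\le1$,
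$$\frac{|\bar x_n-p_{n+1}^*|}{\rho_{n+1}}\le\Big(1-\frac\epsilon{40}\alpha_n\Big)Z_n+C\alpha_nn^{-\varsigma},\qquad\frac{\sigma_n}{\rho_{n+1}}\le C\sqrt{\alpha_n}\,n^{-\varsigma}.$$
Choose $j\ge2$ with $2j\varsigma>1$. Lemma 2.5 gives
$$\mathbb E_nZ_{n+1}^{2j}\le Z_n^{2j}+Cn^{-2j\varsigma}\qquad\text{on }\{Z_n\le1\}.$$
Stop at the first index with $Z_n>1$, and apply the maximal inequality for nonnegative supermartingales. For large $N$, on $\{Z_N<\frac12\}$ we obtain
$$\mathbb P\big(Z_n>1\text{ for some }n\ge N\mid\mathcal F_N\big)\le4^{-j}+C\sum_{n\ge N}n^{-2j\varsigma}\le\frac12.\tag{3.12}$$
If $Z_n\le1$ for all $n\ge N$, then $x_n\to z_u$ by (3.10).

With Gaussian noise, $\mathbb P(Z_N<\frac12)>0$ for every $x_0$. This proves (i).

Without noise, (3.12) says that $Z_N<\frac12$ implies $x_n\to z_u$. Each step $x_n\mapsto x_{n+1}$ is continuous. It is also surjective by Brouwer's theorem, because its composition with $S^{-1}=I+\nabla\psi$ is $(1-\alpha_n)I$ plus a bounded continuous mapping. So the initial points for which $Z_N<\frac12$ form a nonempty open set. This proves (ii). $\square$

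Corollary 3.5 and Theorem 3.8 together give the threshold.

**Corollary 3.9.** *Fix $q\ge1$ and the parameters* (1.3), *and use independent standard Gaussian noise in $V$. The convergence conclusion of Corollary* 3.5 *holds for all problems* (1.1) *with $L<\lambda_e$ and all nonexpansive mappings that are regular of order $q$ if and only if $b\le a/q$.*

**Remark 3.10.** (1) Replacing $u$ by $u+\xi_n$ in Jung's algorithm corresponds to $b=a$, the usual scale of stochastic gradient noise. This is enough when $q=1$. For every $q>1$, it is not enough in general.

(2) In Theorem 3.8, $S$ is the proximal mapping of a differentiable convex function. The failure therefore already occurs when the constraint is the solution set of a convex minimization problem.

(3) The limits in Theorem 3.4 are local minimizers, and no claim of global optimality is made. The endpoint $a=1$ in (1.3) is covered by neither Corollary 3.5 nor Theorem 3.8.
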